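# A Short Proof of Secure Platooning When the GPS Data of One Vehicle Are Attacked

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of He, Hashemi, and Johansson that their observer-based controller keeps the speed and spacing errors of a platoon asymptotically bounded, when the noise is bounded and the GPS data of one unknown vehicle are arbitrary. We give a short elementary proof under their hypotheses. The algorithm is read with two conventions: its innovation test includes the known control input, and its alarms are never erased. The proof waits until the alarms settle and then studies one fixed recursion, so it does not need the innovation test to be free of false alarms. We also show by an example that their accompanying bound $\alpha$ on the estimation error is false as stated. Under their hypotheses the bound $24\alpha$ holds, and $\alpha$ itself holds if the saturation level is at least 17 times the sensor noise bound.

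## I. Introduction

Vehicles in a platoon regulate their speeds and distances using shared state estimates, so one corrupted GPS receiver can disturb the whole formation. A natural defense is to clip each innovation before using it. Chen, Kar, and Moura [4] study this method for a static parameter, and He, Ren, Sandberg, and Johansson [3] study it for linear dynamical systems.

In [1], He, Hashemi, and Johansson combine a clipped observer with two attack detectors and a distributed controller. Their main result [1, Theorem 2] is that the platooning error is asymptotically bounded. The argument first bounds the estimation error at every time by an induction on state-dependent gain matrices, which also serves to exclude false alarms. It ends with a spectral computation and a Lyapunov lemma. The sequel [2] treats several attacked vehicles with a different observer, and again relies on error bounds valid at every time and on a detector without false alarms.

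The induction in [1] has a gap: it bounds a sum of up to three sensor noises as if it were a single one. This paper makes two contributions.

1. We prove the platooning theorem under the hypotheses of [1], with the two conventions of Section III-B. The proof needs no error bound during the transient, no exclusion of false alarms, no gain matrices, and no Lyapunov function. It also does not use the bound on the initial estimation error.
2. We disprove the estimation bound $\alpha$ of [1, Theorem 1] and prove it up to an absolute factor. We recover $\alpha$ itself under either of two additional conditions on the noise.

Treating the velocity first and the position second is an idea familiar from Teel's work on saturated integrator chains [6]. The reduction of the closed loop to eigenvectors of the grounded Laplacian is taken from [1], [5].

Sections II and III recall the model and the algorithm. Section IV states the results, Section V gives the counterexample, and Section VI concludes. The platooning theorem is proved by Lemma 1 and Appendices A–C.

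### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. We write $r_+=\max\{r,0\}$ and $h=[1,1]^\top/\sqrt2$. The map $\operatorname{sat}$ clips each coordinate to $[-\beta,\beta]$. All upper limits are taken as $t\to\infty$. For nonnegative sequences and $0\le\kappa<1$, summing a geometric series gives

$$
r(t)\le\kappa r(t-1)+b(t)\ \text{ for large } t
\quad\Longrightarrow\quad
\limsup r\le\frac{\limsup b}{1-\kappa}. \tag{1}
$$

## II. Problem Formulation

### A. System model

There are $N\ge3$ vehicles, led by vehicle 1. The position and velocity $x_i=[s_i,v_i]^\top$ of vehicle $i$ obey

$$
x_i(t+1)=Ax_i(t)+[0,Tu_i(t)]^\top+n_i(t),\qquad
A=\begin{pmatrix}1&T\\0&1\end{pmatrix}, \tag{2}
$$

where $T>0$ and $u_1=0$. The GPS measurements and, for $i\ge2$, the relative measurements are

$$
y_{i,i}=x_i+a_i+d_{i,i},\qquad y_{i-1,i}=x_i-x_{i-1}+d_{i-1,i}.
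$$

Here $a_i$ is an attack signal. The estimate of $x_i$ is denoted by $\hat x_i$.

**Assumption 1.** There are known $q,\epsilon,\mu>0$ such that $\|\hat x_i(0)-x_i(0)\|\le q$, $\|n_i(t)\|\le\epsilon$, and $\|d_{i,i}(t)\|,\|d_{i-1,i}(t)\|\le\mu$ for all $i$ and $t$.

We write $\nu=\epsilon+\mu$.

### B. Attack model

**Assumption 2.** For one fixed unknown vehicle $j$, the signal $a_j$ is arbitrary. All other $a_i$ vanish.

### C. Communication of vehicles

Vehicle $i$ uses the data of the vehicles in $S_i=\{i-1,i,i+1\}$, except that $S_1=\{1,2,3\}$ and $S_N=\{N-2,N-1,N\}$. For $m\in S_i$, it takes $y_{m,m}$ and adds or subtracts the relative measurements between $m$ and $i$. This gives a *reading* of its own state,

$$
y_{i|m}=x_i+a_m+d_{i|m},\qquad \|d_{i|m}\|\le(1+|i-m|)\mu. \tag{3}
$$

Thus each of the three noises has norm at most $3\mu$, and their norms sum to at most $6\mu$. A reading is *clean* if $m\ne j$. Every vehicle has at least two clean readings.

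**Problem.** Let $\Delta_{i,m}=-\Delta_{m,i}$ be the desired value of $s_i-s_m$. The goal is to find constants $\gamma_1,\gamma_2$ such that, for $2\le i\le N$,

$$
\limsup|v_i-v_1|\le\gamma_1,\qquad
\limsup|s_i-s_{i-1}-\Delta_{i,i-1}|\le\gamma_2. \tag{4}
$$

Both signs of $\Delta_{i,i-1}$ occur in [1]. The choice affects only the value of $\gamma_2$.

## III. Observer, Detector, and Controller

This section restates Algorithm 1 of [1]. Vehicle $i$ keeps a set $\Gamma_i$ of accused vehicles and a set $\Theta_i$ of suspects, both initially empty. At each time $t\ge1$ it updates these sets, then its estimate, and then its input.

### A. Observer

The prediction and the innovations are

$$
\bar x_i(t)=A\hat x_i(t-1)+[0,Tu_i(t-1)]^\top,\qquad \eta_{i,m}=y_{i|m}-\bar x_i .
$$

If $|\Gamma_i|=1$, let $D_i=\Gamma_i$. If $\Gamma_i=\emptyset\ne\Theta_i$, let $D_i=\Theta_i$. In these two cases the vehicle is in *linear mode*, and otherwise it is in *saturated mode*. Given a saturation level $\beta\ge0$, the update is

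$$
\hat x_i=\bar x_i+\frac12
\begin{cases}
\sum_{m\in S_i\setminus D_i}\eta_{i,m}&\text{in linear mode},\\[2pt]
\sum_{m\in S_i}\operatorname{sat}(\eta_{i,m})&\text{in saturated mode}.
\end{cases} \tag{5}
$$

The following fact replaces the gain matrices of [1].

**Lemma 1.** For real $p$ and $w$, $\ |p+\operatorname{sat}(w-p)|\le\max\{|w|,\,|p|-\beta\}$.

*Proof.* If $|w-p|\le\beta$, then $p+\operatorname{sat}(w-p)=w$. If $p>w+\beta$, this number is $p-\beta$, which lies between $w$ and $|p|-\beta$. The remaining case is symmetric. ∎

### B. Detector

Let $Q=\frac32\nu+\beta/\sqrt2$, $\rho(0)=q$, and

$$
k(t)=\min\Big\{1,\frac{\beta}{\|A\|\rho(t-1)+\nu}\Big\},\qquad
\rho(t)=(1-k(t))\|A\|\rho(t-1)+Q. \tag{6}
$$

Vehicle $i$ first *merges* the received sets by putting $\Gamma_i(t)=\bigcup_{m\in S_i}\Gamma_m(t-1)$, and likewise for $\Theta_i(t)$. It then runs two tests.

**Detector 1.** A pair $\{i,m\}$ with $|i-m|=1$ *fails* if $\|y_{i|m}-y_{i,i}\|>3\mu$. In that case $\Theta_i(t)$ is set to this pair (to either pair if two fail). Once both $\{i-1,i\}$ and $\{i,i+1\}$ have failed, at the same or different times, $i$ is added to $\Gamma_i(t)$.

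Both members of a pair compute the same norm. By (3), every failing pair contains $j$.

**Detector 2.** If $\|\eta_{i,i}(t)\|>\|A\|\rho(t-1)+\nu$, then $i$ is added to $\Gamma_i(t)$.

This description adopts two conventions, which are in force in all our results.

- **(C1)** Detector 2 tests $y_{i,i}(t)-\bar x_i(t)$. In [1] the residual is printed as $y_{i,i}(t)-A\hat x_i(t-1)$, but the identity used for it in the proof of [1, Lemma 2] requires the known input to be subtracted as well.
- **(C2)** The instruction $\Gamma_i(t)=\{i\}$ in [1] is read as adding $i$ to the set. Adding and overwriting agree when there are no false alarms, as [1] asserts. Section V shows that overwriting can make the estimation error unbounded.

### C. Controller

Let $g_s,g_v>0$. From some finite starting time on, each vehicle $i\ge2$ applies

$$
u_i=\sum_{m:\,|m-i|=1}\big(g_s(\bar s_m-\hat s_i+\Delta_{i,m})+g_v(\bar v_m-\hat v_i)\big). \tag{7}
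$$

The grounded Laplacian $\mathcal L_g$ is the symmetric matrix indexed by $2,\dots,N$ with $\xi^\top\mathcal L_g\xi=\sum_{i=2}^N(\xi_i-\xi_{i-1})^2$, where $\xi_1=0$. This formula shows that it is positive definite.

## IV. Algorithm Performance

Put $k^*=\min\{1,\beta/(\|A\|q+\nu)\}$. The parameter condition and the constant of [1] are

$$
(1-k^*)\|A\|q+Q<q,\qquad \alpha:=\frac{Q}{1-(1-k^*)\|A\|}\ \ge Q. \tag{8}
$$

We use (8) only through the following consequences.

**Lemma 2.** If (8) holds, then

$$
\limsup\rho\le\alpha,\qquad \nu<\alpha/5,\qquad \|A\|<3/2,\qquad T(\beta/2+3\mu)+\epsilon<\beta/2 .
$$

*Proof.* See Appendix A.

The alarm sets eventually stop changing, and the observer then stays in one mode. In saturated mode, two clean readings outweigh the third, however large the error is. In linear mode, the error recursion is a contraction. This leads to the first theorem.

**Theorem 1.** Under Assumptions 1–2 and (8), the algorithm of Section III satisfies $\limsup\|\hat x_i-x_i\|\le24\alpha$ for every $i$.

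*Proof.* See Appendix B.

The main result is the platooning theorem [1, Theorem 2].

**Theorem 2.** Suppose that Assumptions 1–2 and (8) hold, and that

$$
\lambda_{\max}(\mathcal L_g)<\frac{4g_s}{g_v^2},\qquad T<\frac{g_v}{g_s}. \tag{9}
$$

Then the algorithm of Section III achieves (4) with $\gamma_1=\gamma_2=C\alpha$, where $C$ depends only on $N,T,g_s,g_v$.

*Proof.* See Appendix C.

In [1], Theorem 1 is claimed with $\alpha$ in place of $24\alpha$. Section V shows that this claim is false. We have not optimized the factor 24. The next result, which Theorem 2 does not need, gives two cases in which the factor can be removed.

**Proposition 1.** In addition to the hypotheses of Theorem 1, suppose that either

(a) $\|d_{i|m}(t)\|\le\mu$ for all readings, as the proof in [1] implicitly assumes, or

(b) $\beta\ge17\mu$.

Then no attack-free vehicle is accused, and $\|\hat x_i(t)-x_i(t)\|\le\rho(t)$ for all $i$ and $t$. In particular, $\limsup\|\hat x_i-x_i\|\le\alpha$.

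*Proof.* See Appendix D.

## V. Numerical Counterexample

Take $N=3$, $j=2$, $\mu=1$, $\beta=8.6$, $q=7.59$, and $T=\epsilon=10^{-4}$. Since $\|A\|\le1+T$, we have $k^*=1$ and $\alpha=Q=7.581\ldots<q$. So (8) holds, and the threshold of Detector 2 always exceeds $8.58$.

Let the process noise and the initial estimation errors vanish. Let $c(t)$, $t\ge1$, repeat the six values $1,-1,1,-1,1,\frac{31}{32}$, and set

$$
d_{1,1}=d_{3,3}=ch,\qquad d_{1,2}=d_{2,3}=-ch,\qquad d_{2,2}=0,\qquad a_2=3ch .
$$

The reading errors of vehicles 1, 2, 3 are $ch$ times $(1,4,3)$, $(0,3,2)$, $(-1,2,1)$, respectively. Hence no pair ever fails. As long as nothing is clipped and Detector 2 is silent, $e_i=\hat x_i-x_i$ satisfies

$$
e_i(t)=-\tfrac12Ae_i(t-1)+\tfrac12\sigma_ic(t)h,\qquad (\sigma_1,\sigma_2,\sigma_3)=(8,5,2).
$$

If $A$ is replaced by the identity, the solution is $\sigma_i\psi(t)h/8$, where $\psi$ repeats

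$$
4,\ -6,\ 7,\ -7.5,\ 7.75,\ 0 .
$$

For this solution, each $\eta_{i,i}$ has norm at most $8.5$, and each coordinate of each innovation is at most $11.5/\sqrt2<8.14$ in absolute value.

Since $\|A-I\|=T$, the deviation $\delta$ of the true error from this solution obeys $\|\delta(t)\|\le\frac{1+T}2\|\delta(t-1)\|+4T$. Hence $\|\delta\|\le8T/(1-T)<0.001$, and the innovations deviate by less than $0.002$. By induction, no clipping and no alarm ever occur. Therefore

$$
\limsup\|e_1\|>7.74>\alpha,
$$

which contradicts Lemma 2 and Theorem 1 of [1].

False alarms can also occur. If $c(6)$ is changed to $-1$, then $\|\eta_{1,1}(6)\|>8.74$ while the threshold is below $8.59$, so vehicle 1 accuses itself. Suppose further that $a_2(t)=100\,t\,h$ for $t\ge6$, and that alarms overwrite $\Gamma_1$, contrary to (C2). Whenever $\Gamma_1(t)=\{1\}$, (5) gives $\|e_1(t)-50\,t\,h\|\le2.5$. Detector 2 then fires again at time $t+1$ and resets $\Gamma_1$ to $\{1\}$. Thus $e_1$ is unbounded under the overwriting rule.

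## VI. Conclusion

With conventions (C1) and (C2), the platooning theorem of [1] follows under its original hypotheses from the settling of the alarm sets, one clipping inequality, and geometric series. The estimation bound of [1] holds up to an absolute factor in general, and with its original constant under either condition of Proposition 1.

## Appendix

Write $e_i=\hat x_i-x_i$ and $p_i=\bar x_i-x_i$. By (2) and (3),

$$
p_i(t)=Ae_i(t-1)-n_i(t-1),\qquad \eta_{i,m}=a_m+d_{i|m}-p_i. \tag{10}
$$

### A. Proof of Lemma 2

If $\rho(t-1)\le q$, then $k(t)\ge k^*$, so $\rho(t)\le(1-k^*)\|A\|\rho(t-1)+Q<q$. By induction this holds for all $t\ge1$, and (1) gives $\limsup\rho\le\alpha$.

Since $\|A\|\ge h^\top Ah=1+T/2>1$, condition (8) gives $Q<k^*q$, and hence $\|A\|Q<\beta$. In particular $Q>\frac32\nu+Q/\sqrt2$, so $\alpha\ge Q>5\nu$. Also $\sqrt2\,Q\ge\beta+2\nu$, so

$$
(1+T/2)(\beta+2\nu)\le\|A\|(\beta+2\nu)<\tfrac32\beta .
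$$

It follows that $\|A\|<3/2$, $T<1$, and $T\beta/2+(2+T)\nu<\beta/2$. Finally, $(2+T)\nu\ge3T\mu+\epsilon$ because $T<1$. ∎

### B. Proof of Theorem 1

*The mode settles.* The set $\Gamma_i(t)$ contains $\Gamma_m(t-1)$ whenever $|m-i|\le1$. So all the $\Gamma_i$ are eventually equal to one constant set $\Gamma$. If $\Gamma=\emptyset$, at most one pair ever fails, since two different failing pairs would make $j$ accuse itself. In that case the $\Theta_i$ are eventually all empty or all equal to that pair.

Hence, from some time on, either all vehicles stay in saturated mode, or all stay in linear mode with a common set $D$. This set is a pair containing $j$ or the singleton $\Gamma$.

*Saturated mode.* Fix $i$ and let $R=\beta/2+3\mu$. By (5) and (10), $e_i$ is the average of $p_i+\operatorname{sat}(d_{i|m}-p_i)$ over two clean readings, plus half of a clipped vector. By Lemma 1, each coordinate $r\in\{s,v\}$ satisfies

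$$
|e_i^r|\le\max\{R,\ |p_i^r|-\beta/2\}. \tag{11}
$$

For the velocity, $|p_i^v(t)|\le|e_i^v(t-1)|+\epsilon$, and $\epsilon<\beta/2$ by Lemma 2. So $|e_i^v|$ falls by a fixed amount per step until it is at most $R$, and it remains at most $R$ afterwards.

From then on $|p_i^s(t)|\le|e_i^s(t-1)|+TR+\epsilon$, and $TR+\epsilon<\beta/2$ by Lemma 2. The same reasoning therefore applies to the position. Eventually $\|e_i\|\le\sqrt2R\le3Q\le3\alpha$.

*Linear mode.* Since $|D|\le2$, vehicle $i$ uses $\ell\in\{1,2,3\}$ readings, and

$$
e_i=(1-\ell/2)\,p_i+\tfrac12(d+b),\qquad \|d\|\le6\mu. \tag{12}
$$

Here $b=a_j$ if the attacked reading is used, and $b=0$ otherwise. As $|1-\ell/2|\,\|A\|\le3/4$, any recursion of the form (12) satisfies, by (1), (10), and Lemma 2,

$$
\limsup\|e_i\|\le12\nu+2\limsup\|b\|\le2.4\alpha+2\limsup\|b\|. \tag{13}
$$

If $j\in D$, then $b=0$ and we are done.

If $j\notin D$, then $j\notin\Gamma$, so Detector 2 never fires at $j$. We show that this bounds the attack. By Lemma 2, $\limsup\|\eta_{j,j}\|\le1.7\alpha$. Besides its own reading, vehicle $j$ uses one or two clean ones. So $e_j$ also has the form (12) with $\ell\in\{1,2\}$ and $b=\eta_{j,j}$, and (13) gives $\limsup\|e_j\|\le5.8\alpha$. Since $a_j=\eta_{j,j}+p_j-d_{j,j}$,

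$$
\limsup\|a_j\|\le1.7\alpha+\tfrac32(5.8\alpha)+\nu\le10.6\alpha .
$$

Now (13) gives $\limsup\|e_i\|\le23.6\alpha$ for every $i$. ∎

### C. Proof of Theorem 2

Write $O(\alpha)$ for a sequence whose norm has upper limit at most $\alpha$ times a constant depending only on $N,T,g_s,g_v$. By Theorem 1, Lemma 2, and (10), all $e_i$, $p_i$, and $n_i$ are $O(\alpha)$.

For $2\le i\le N$, put $\xi_i=s_i-s_1-\sum_{m=2}^i\Delta_{m,m-1}$ and $\zeta_i=v_i-v_1$. Substituting (7) into (2) gives, for large $t$,

$$
\begin{aligned}
\xi(t+1)&=\xi(t)+T\zeta(t)+O(\alpha),\\
\zeta(t+1)&=\zeta(t)-T\mathcal L_g\big(g_s\xi(t)+g_v\zeta(t)\big)+O(\alpha).
\end{aligned}
$$

Let $\phi$ be a real unit eigenvector of $\mathcal L_g$, with eigenvalue $\lambda>0$. By the first inequality in (9), there is a nonreal $\omega$ with $\omega+\overline\omega=-\lambda g_v$ and $\omega\overline\omega=\lambda g_s$. The scalar $z=\phi^\top(\zeta-\overline\omega\,\xi)$ then satisfies

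$$
z(t+1)=(1+T\omega)z(t)+O(\alpha).
$$

By the second inequality in (9), $|1+T\omega|^2=1-\lambda T(g_v-Tg_s)<1$. Hence $z=O(\alpha)$ by (1). Taking imaginary parts gives $\phi^\top\xi=O(\alpha)$, and then $\phi^\top\zeta=O(\alpha)$.

Letting $\phi$ run through an orthonormal eigenbasis, we obtain $\xi,\zeta=O(\alpha)$. This proves (4), because $s_i-s_{i-1}-\Delta_{i,i-1}=\xi_i-\xi_{i-1}$ with $\xi_1=0$. ∎

### D. Proof of Proposition 1

We show by induction that $\Gamma_i(t)\subseteq\{j\}$ and $\|e_i(t)\|\le\rho(t)$ for all $i$. Both hold at $t=0$. Assume them at $t-1$ and put $r=\|A\|\rho(t-1)$. Then $\|p_i(t)\|\le r+\epsilon$, so $\|\eta_{i,i}(t)\|\le r+\nu$ for $i\ne j$. Detector 1 can accuse only $j$, so $\Gamma_i(t)\subseteq\{j\}$.

A vehicle in linear mode therefore uses only clean readings. It uses at least one. Otherwise $D_i=\Theta_i(t)=S_i=\{j-1,j,j+1\}$, and a three-element $\Theta_i(t)$ can arise only by merging. Both pairs at $j$ would then have failed by time $t-1$, so that $j\in\Gamma_j(t-1)\subseteq\Gamma_i(t)$ and $D_i=\{j\}$, a contradiction.

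Fix the mode, the readings used, and $w_m=a_m+d_{i|m}$, and write (5) as $e_i=F(p_i)$. The map $F$ acts coordinatewise with slopes in $[-\frac12,1]$, so it is 1-Lipschitz. It suffices to prove

$$
\|F(p)\|\le\beta/\sqrt2+\tfrac32\mu\qquad\text{for }\|p\|\le\beta. \tag{14}
$$

Indeed, $p_i(t)$ is within $(r-\beta)_++\epsilon$ of this ball, and $k(t)r\le\min\{r,\beta\}$. So (14) gives

$$
\|e_i(t)\|\le(r-\beta)_++Q\le(1-k(t))r+Q=\rho(t).
$$

For $\|p\|\le\beta$, Lemma 1 gives $\operatorname{sat}(w_m-p)=w_m'-p$ with $\|w_m'\|\le\|w_m\|$. Consequently, for any distinct $m,m'\in S_i$,

$$
\|F(p)\|\le\beta/\sqrt2+\tfrac12\big(\|w_m\|+\|w_{m'}\|\big)\quad\text{in saturated mode}, \tag{15}
$$

and

$$
\|F(p)\|\le\beta/2+\tfrac12\sum_{m\text{ used}}\|w_m\|\quad\text{in either mode}. \tag{16}
$$

Under (a), inequality (14) follows from (16) in linear mode, and from (15) with two clean readings in saturated mode.

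Under (b), we have $\beta/2+5\mu\le\beta/\sqrt2+\frac32\mu$. So (16) gives (14) whenever its sum is at most $10\mu$, and in particular when only clean readings are used. If the attacked reading is used, the vehicle is in saturated mode, so no pair containing $i$ fails. There are two cases.

- If $|i-j|\le1$, then $w_j$ is within $3\mu$ of a clean $w_m$ with $|i-m|\le1$, so $\|w_j\|\le5\mu$. The two clean readings contribute at most $5\mu$ more, and (16) applies.
- If $|i-j|=2$, the clean readings have errors at most $\mu$ and $2\mu$, and (15) applies.

This completes the induction. The asymptotic bound follows from Lemma 2. ∎
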